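# Four Local Updates Are Enough: The Exact Value of Local Computation in Distributed Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many distributed methods perform $E$ local gradient updates per communication round, but it has been unknown how the best achievable convergence rate depends on $E$. We prove that it saturates. On every strongly connected network, and for every condition number $\kappa$, four local updates per round give exactly the optimal linear rate of unlimited local computation. All agents except at most one need only three. The result covers all smooth strongly convex costs in the standard span model and assumes no similarity between agents. On the complete network, an explicit three-update method attains the optimal rate $(\sqrt\kappa-1)/(\sqrt\kappa+1)$, and two updates never attain it. There, as $\kappa\to\infty$, the best methods with one, two and three updates have speeds in the ratio $1:\sqrt3:2$. The main tool is a short gradient routine that replaces an exact proximal step with no loss of rate.

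## I. Introduction and Motivation

Agents that minimize a sum of private costs over a network alternate between computing and communicating. Since communication is usually the slower operation, it is natural to compute more between messages. The Multi-Updates SIngle-Combination (MUSIC) framework of Wu, Liao, Ding and Xiao [1] applies this idea to deterministic problems, with $E$ gradient updates before each combination.

The authors of [1] report an $E$-fold saving in rounds, recommend $E\in\{2,3,4\}$ from experiments, and suggest that accelerated methods could benefit as well. Their theorems give convergence to a neighborhood of the solution. Moreover, improving one algorithm does not show that local updates achieve anything that momentum cannot.

The underlying question is therefore the following. Let $\rho_E$ be the best linear rate per round among *all* methods with $E$ local updates. How does $\rho_E$ depend on $E$?

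One would expect $\rho_E$ to approach $\rho_\infty$ only in the limit, because finitely many gradients cannot solve a local subproblem exactly. We prove instead that
$$\rho_4=\rho_\infty\qquad\text{for every network and every }\kappa .$$

### A. Related Work

**Multiple local updates.** ProxSkip [2] needs $O(\sqrt\kappa\log(1/\epsilon))$ averaging rounds, with $\sqrt\kappa$ local steps per round on average. Sadiev et al. [3] lower the number of local steps to order $\kappa^{1/4}$. Local versions of exact diffusion and gradient tracking are analyzed in [4], [5]. Closest in its conclusion is the work of Wang and Wang [6]. By solving performance estimation problems numerically, they find that two updates give the full benefit for the DIGing algorithm. All these results concern particular methods.

**Order-optimal methods.** Lower bounds on rounds appear in [7], [8]. Kovalev et al. [9] match them with gradient methods, up to constant factors and on the worst network with a given spectral gap. Such results do not say whether the best method gains from local updates, or when the gain ends.

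**Exact rates.** For a single cost, the optimal rate is $1-1/\sqrt\kappa$. It is attained by triple momentum [10], and the lower bound is due to Drori and Taylor [11]. With exact local proximal steps, Peaceman–Rachford splitting has rate $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ on the complete network [12], [13].

**Borrowed ideas.** Our local recursion resembles gradient sliding [14], and Lemma 1 is a weighted off-by-one inequality in the sense of [15]. Analytic interpolation is used to design distributed algorithms in [16]. The duality between methods and hard instances is in the spirit of [11], and Lemma 6 is a variant of the hard function constructed there.

### B. Contributions and organization

- We construct routines with three or four gradient evaluations that replace an exact local solver without loss of rate (Lemma 2).
- We prove $\rho_4=\rho_\infty$ on every strongly connected network, and $\rho_3=\rho_\infty$ on every vertex-transitive one (Theorem 2).
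- On the complete network we prove $\rho_2>\rho_3$ for every $\kappa$, and obtain the rates in Table I (Theorems 1 and 3).
- We show that local updates save at most a factor of four in rounds. On vertex-transitive networks the sharp bound is two (Theorem 4).

**Table I.** Optimal rates on the complete network.

| Updates per round | Optimal rate | Speedup as $\kappa\to\infty$ |
|---|---|---|
| $E=1$ [10], [11] | $1-1/\sqrt\kappa$ | $1$ |
| $E=2$ | $1-\sqrt{3/\kappa}+O(1/\kappa)$ | $\sqrt3$ |
| $3\le E\le\infty$ | $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ | $2$ |

Section II fixes the model. Section III builds the local routine and applies it to the complete network. Section IV treats arbitrary networks and proves the lower bounds. Section V concludes.

### C. Notations

Decision vectors lie in the real Hilbert space $\ell^2$, as is usual for dimension-free rates. The upper bounds hold equally in finite dimension. In network-wide formulas, a vector without an agent index stacks the $N$ local vectors, and $N\times N$ matrices act on the agent index. We write $J=\mathbf 1\mathbf 1^T/N$ and $\|x\|_B^2=\langle x,Bx\rangle$. The conjugate transpose is denoted by $\dagger$.

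## II. Preliminaries

There are $N\ge2$ agents on a strongly connected directed graph, which includes the case of a connected undirected graph. Let $d_{ij}$ be the length of a shortest path from $j$ to $i$, and let $D=\max d_{ij}$. The agents seek
$$x^*=\arg\min_x\sum_{i=1}^N f_i(x).$$

**Assumption 1.** Each $f_i$ is $\mu$-strongly convex and $L$-smooth, with $\kappa=L/\mu>1$.

We use the span model of [8], [17]. Each agent's memory is a subspace, initially $\{0\}$. A round of an *$E$-update method* has two phases.

1. Each agent $i$ successively evaluates $\nabla f_i$ at up to $E$ points of its memory, adding each result to the memory.
2. Each agent sends any vectors of its memory to its out-neighbors, who add them to theirs.

After $k$ rounds, agent $i$ outputs a vector $x_i^k$ from its memory. The graph, $\mu$ and $L$ are known. For $E=\infty$, any finite number of evaluations is allowed. Define
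$$\rho_E=\inf\Big\{\rho>0:\ \text{some $E$-update method has }\max_i\|x_i^k-x^*\|=O(\rho^k)\text{ on every instance}\Big\}.$$
Gradient descent with flooding shows that $\rho_1<1$, and clearly $\rho_1\ge\rho_2\ge\dots\ge\rho_\infty$. We put
$$\rho_c=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

We record a gradient evaluation at $y$ as the pair
$$p=\nabla f_i(y)-\mu y,\qquad q=Ly-\nabla f_i(y),\qquad p+q=(L-\mu)y. \tag{1}$$
As a function of $p+q$, the vector $p$ is the gradient of a convex $1$-smooth function $F$. The conjugate of $F$ is $1$-strongly convex, so it equals $\psi_i+\frac12\|\cdot\|^2$ for a closed proper convex function $\psi_i$. Let $\phi_i$ be the conjugate of $\psi_i$. Then every pair (1) satisfies
$$q\in\partial\psi_i(p),\qquad p\in\partial\phi_i(q). \tag{2}$$

Let $(p_i^*,q_i^*)$ be the pair at $x^*$. Since $\sum_i\nabla f_i(x^*)=0$, we have
$$q^*=-Bp^*,\qquad B=I+(\kappa-1)J,\qquad x^*=-\frac1{\mu N}\sum_ip_i^*. \tag{3}$$

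## III. Lossless Local Updates

Given an input $b$ and a gain $\gamma>0$, an exact local solver finds the pair (1) with $q+\gamma p=b$. Its useful property is monotonicity: $\langle p-p_i^*,q-q_i^*\rangle\ge0$. We will keep the linear equation exactly and require monotonicity only cumulatively over the rounds. The agent index is omitted in the description and the two lemmas below.

**Algorithm description.** Fix $\rho\in(0,1)$ and numbers $\rho^2=A_0<A_1<\dots<A_E=1$. Put $a_s=A_s-A_{s-1}$. Let $M$ be a lower triangular $E\times E$ matrix with
$$a_s\le M_{ss}\le A_s. \tag{4}$$
Given a state $z_0$ and inputs $b_1,\dots,b_E$, the agent computes, for $s=1,\dots,E$,
$$
\begin{aligned}
y_s&=\frac{(M_{ss}-a_s)z_{s-1}+b_s-\sum_{j<s}M_{sj}p_j}{(L-\mu)M_{ss}}, & p_s&=\nabla f(y_s)-\mu y_s,\\
r_s&=b_s-\sum_{j\le s}M_{sj}p_j, & z_s&=\frac{A_{s-1}z_{s-1}+r_s}{A_s}.
\end{aligned}\tag{5}
$$
The state $z_E$ is carried to the next round. The first state is the vector $q$ in (1) at $y=0$. Computing it takes one preliminary round, which does not affect rates.

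### A. Convergence analysis

#### 1) Additional notations

Let
$$V(z)=\phi(z)-\phi(q^*)-\langle p^*,z-q^*\rangle .$$
By (2), $V$ is convex and nonnegative. It vanishes at $q^*$ and is finite at the first state. Define also
$$\Gamma_1(\rho)=\frac1{1-\rho^2},\qquad \Gamma_3(\rho)=\frac{1+\rho}{1-\rho},\qquad \Gamma_4(\rho)=\frac{1+4\rho+\rho^2}{1-\rho^2}.$$
These functions increase with $\rho$, and $\Gamma_1\le\Gamma_3\le\Gamma_4$.

#### 2) Key lemmas

**Lemma 1 (One block of updates).** If $V(z_0)<\infty$, then (5) satisfies
$$V(z_E)-\rho^2V(z_0)\le\sum_{s=1}^E\langle p_s-p^*,\,r_s-a_sq^*\rangle. \tag{6}$$

*Proof.* Write $m=M_{ss}$ and $q_s=(L-\mu)y_s-p_s$. By (5),
$$mq_s=(m-a_s)z_{s-1}+r_s,\qquad A_sz_s=(A_s-m)z_{s-1}+mq_s .$$
The vector $p_s-p^*$ is a subgradient of $V$ at $q_s$. Apply the subgradient inequality at $z_{s-1}$ with weight $m-a_s$, and at $q^*$ with weight $a_s$. This gives
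$$mV(q_s)\le(m-a_s)V(z_{s-1})+\langle p_s-p^*,r_s-a_sq^*\rangle .$$
Convexity gives $A_sV(z_s)\le(A_s-m)V(z_{s-1})+mV(q_s)$. Add the two inequalities and sum over $s$. ∎

**Lemma 2 (Replacing an exact solver).** Let $E\in\{1,3,4\}$ and $1/\Gamma_E(\rho)\le\gamma\le\Gamma_E(\rho)$. There is a routine with $E$ gradient evaluations that maps any input $b$ to vectors $P,Q$ with
$$Q+\gamma P=b,\qquad S^+-\rho^2S\le\langle P-p^*,Q-q^*\rangle. \tag{7}$$
Here $S,S^+\in[0,\infty)$ are the values of a fixed function of the state before and after the call.

*Proof.* Suppose first that $\gamma\ge1$, and put $a=1-\rho^2$.

*Construction.* For angles $0=\theta_0<\dots<\theta_E=\pi/2$, consider the points and chords
$$X_s=(\sin^2\theta_s,\ \sin\theta_s\cos\theta_s),\qquad\Delta_s=X_s-X_{s-1}.$$
The points lie on a semicircle of diameter one. Thus $\|\Delta_s\|=\sin(\theta_s-\theta_{s-1})$ and $\|X_E-X_s\|=\cos\theta_s$. Choose
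$$A_s=1-a\cos^2\theta_s,\qquad M_{ss}=a_s+(\gamma-1)a\|\Delta_s\|^2,\qquad M_{sj}=2(\gamma-1)a\langle\Delta_s,\Delta_j\rangle\quad(j<s).$$
Run (5) with $b_s=a_sb$, and return
$$P=\frac1a\sum_sa_sp_s,\qquad Q=\frac1a\sum_sr_s .$$

*Proof of (7), assuming (4).* We have
$$\|\Delta_j\|^2+2\sum_{s>j}\langle\Delta_s,\Delta_j\rangle=\|X_E-X_{j-1}\|^2-\|X_E-X_j\|^2=a_j/a .$$
Hence column $j$ of $M$ sums to $\gamma a_j$, which gives $Q=b-\gamma P$. Next,
$$\sum_{j\le s}M_{sj}\langle p_s,p_j\rangle=\sum_sa_s\|p_s\|^2+(\gamma-1)a\Big\|\sum_s\Delta_s\otimes p_s\Big\|^2\ge\gamma a\|P\|^2 .$$
Here we used Jensen's inequality for the first term. For the second, we used that the first coordinate of $\Delta_s$ is $a_s/a$.

It follows that $\sum_s\langle p_s,r_s\rangle\le a\langle P,Q\rangle$. So the right side of (6) is at most $a\langle P-p^*,Q-q^*\rangle$, and (7) holds with $S=V(z_0)/a$.

*Choice of angles.* The lower bound in (4) is clear. With $K=(\Gamma_E-1)a$, the upper bound follows from
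$$K\sin^2(\theta_s-\theta_{s-1})\le A_{s-1}. \tag{8}$$
For $s=E$, condition (8) reads $a\Gamma_E\cos^2\theta_{E-1}\le1$.

- For $E=1$, this holds with equality.
- For $E=3$, take $\theta_1=\theta$ and $\theta_2=2\theta$, where $\cos2\theta=1/(1+\rho)$. Here $K=2\rho(1+\rho)$, so $K\sin^2\theta=\rho^2$. This proves (8) for $s=1,2$. For $s=3$ we have $a\Gamma_3\cos^2\theta_2=1$.
- For $E=4$, take $\theta_1=\theta$, $\theta_2=2\theta$ and $\tan\theta_3=2\tan\theta_2$, where $\cos2\theta=2/(2+\rho)$. Here $K=2\rho(2+\rho)$, so again $K\sin^2\theta=\rho^2$, which covers $s=1,2$. Also $\cos^{-2}\theta_3=1+4\rho+\rho^2=a\Gamma_4$, which covers $s=4$. Finally, $\sin(\theta_3-\theta_2)=\cos\theta_3\sin\theta_2$, so $K\sin^2(\theta_3-\theta_2)\le\sin^2\theta_2\le A_2$.

If $\gamma<1$, note that (1) and (2) are symmetric in $p$ and $q$. Exchange their roles, use $\psi$ in place of $\phi$, and run the routine with gain $1/\gamma$ and input $b/\gamma$. ∎

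We now insert the routine into Peaceman–Rachford splitting.

**Theorem 1.** On the complete network, let every agent run the three-update routine with $\rho=\rho_c$ and $\gamma=\sqrt\kappa$. Start from $b^0=0$ and combine by
$$b^{k+1}=\rho_c(2J-I)(Q^k-\gamma P^k).$$
Then $x^k=\big(N(L-\sqrt{\mu L})\big)^{-1}\sum_ib_i^k$ satisfies $\|x^k-x^*\|=O(\rho_c^k)$. Each round averages a single vector.

*Proof.* Lemma 2 applies because $\Gamma_3(\rho_c)=\sqrt\kappa$. Let $b^*=q^*+\gamma p^*$. Using (3) on the two eigenspaces of $J$ gives $b^*=\rho_c(2J-I)(q^*-\gamma p^*)$. Since $2J-I$ is an isometry,
$$\|b^{k+1}-b^*\|^2=\rho_c^2\big(\|b^k-b^*\|^2-4\gamma\langle P^k-p^*,Q^k-q^*\rangle\big).$$
By (7), the quantity $\|b^k-b^*\|^2+4\gamma\rho_c^2\sum_iS_i^k$ therefore contracts by $\rho_c^2$ in each round. The mean of the $b_i^*$ is $(L-\sqrt{\mu L})x^*$. ∎

**Remark 1.** The proximal subproblem being replaced has condition number $\sqrt\kappa$, so three gradient steps come nowhere near solving it. Any failure of monotonicity is charged to $S$, which decays at the target rate.

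## IV. Optimal Methods on Arbitrary Networks

Call $H(\zeta)=\sum_{k\ge0}H_k\zeta^k$, with $H_k\in\mathbb R^{N\times N}$, a *$\rho$-design* if it is analytic for $|\zeta|<1$ and satisfies:

- **(D1)** $(H_k)_{ij}=0$ whenever $k<d_{ij}$.
- **(D2)** $H(\zeta)+H(\zeta)^\dagger\succeq0$ for $|\zeta|<1$.
- **(D3)** $H(\rho)=\Lambda B$ for some $\Lambda=\operatorname{diag}(\lambda_i)\succ0$.

By (D1), $H_0$ is diagonal. The *gains* of the design are $\gamma_i=(H_0)_{ii}/\lambda_i$.

**Algorithm description.** In round $k=0,1,\dots$, agent $i$ calls the routine of Lemma 2 with gain $\gamma_i$ and input
$$b_i^k=-\frac1{\lambda_i}\sum_{m=1}^k\rho^m\sum_j(H_m)_{ij}P_j^{k-m}. \tag{9}$$
It outputs $(P_i^k+Q_i^k)/(L-\mu)$. The vectors $P_j^k$ are relayed along shortest paths, so by (D1) every term of (9) arrives in time.

### A. Convergence analysis

We show that designs with moderate gains converge, and that all designs have moderate gains. We then show that a design exists at every rate that unlimited computation can beat.

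By (D2), the function $\operatorname{Re}\,x^\dagger H(\zeta)x$ is nonnegative and harmonic for each $x\in\mathbb C^N$. Harnack's inequality gives
$$\frac{1-|\zeta|}{1+|\zeta|}\,x^\dagger H_0x\le\operatorname{Re}\,x^\dagger H(\zeta)x\le\frac{1+|\zeta|}{1-|\zeta|}\,x^\dagger H_0x. \tag{10}$$

**Lemma 3 (Rate of a design).** Suppose that a $\rho$-design has $1/\Gamma_{E_i}(\rho)\le\gamma_i\le\Gamma_{E_i}(\rho)$, where $E_i\in\{1,3,4\}$. Then every rate $\rho'\in(\rho,1)$ is achieved with $E_i$ updates per round at agent $i$.

*Proof.* The function $H(\zeta\rho/\rho')$ is a $\rho'$-design with the same gains. Rename it $H$, and rename $\rho'$ as $\rho$. The gain bounds still hold. Now $H_k$ decays geometrically, and (10) gives $H+H^\dagger\succeq2\delta I$ on the unit circle for some $\delta>0$.

Run (9), and put $\hat P^k=\rho^{-k}(P^k-p^*)$ and $\hat Q^k=\rho^{-k}(Q^k-q^*)$. Since $\Lambda q^*=-H(\rho)p^*$, equations (7) and (9) give
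$$\Lambda\hat Q^k=-\sum_{m=0}^kH_m\hat P^{k-m}+w^k,\qquad w^k=\sum_{m>k}\rho^{m-k}H_mp^*. \tag{11}$$
The sequence $(w^k)$ is square summable. Multiplying the inequality in (7) by $\lambda_i\rho^{-2k}$ and summing gives
$$\sum_{k\le n}\langle\hat P^k,\Lambda\hat Q^k\rangle\ge-\rho^2\sum_i\lambda_iS_i^0 .$$
Substitute (11), and apply Parseval's identity to $\hat P$ truncated at $n$. With $Z_n^2=\sum_{k\le n}\|\hat P^k\|^2$, we obtain
$$\delta Z_n^2\le\rho^2\sum_i\lambda_iS_i^0+Z_n\Big(\sum_k\|w^k\|^2\Big)^{1/2}.$$
Thus $\hat P^k$ is bounded, and so is $\hat Q^k$ by (11). The claim follows from $p_i^*+q_i^*=(L-\mu)x^*$. ∎

**Lemma 4 (Bounded gains).** Every $\rho$-design has $\rho\ge\rho_c$ and $\gamma_i\ge1/\Gamma_3(\rho)$ for all $i$. At most one gain exceeds $\Gamma_3(\rho)$. If $N\ge3$, no gain exceeds $\Gamma_4(\rho)$.

*Proof.* Put $h=\Gamma_3(\rho)$. For real $x$, inequality (10) at $\zeta=\rho$ becomes
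$$h^{-1}x^T\Lambda Bx\le\sum_i\lambda_i\gamma_ix_i^2\le h\,x^T\Lambda Bx .$$
Taking $x=e_i$ gives $\gamma_i\ge B_{ii}/h\ge1/h$. The vector $x=e_i-e_j$ is fixed by $B$, so
$$\lambda_i\gamma_i+\lambda_j\gamma_j\le h(\lambda_i+\lambda_j)\qquad(i\ne j).$$
Hence at most one gain exceeds $h$.

Summing over pairs gives $\sum\lambda_i\gamma_i\le h\sum\lambda_i$. Taking $x=\mathbf 1$ gives $\kappa\sum\lambda_i\le h\sum\lambda_i\gamma_i$. Therefore $\kappa\le h^2$, which means $\rho\ge\rho_c$.

Finally take $x=B^{-1}e_i$. Then $x_i=1-\eta/N$ with $\eta=1-1/\kappa\le1-h^{-2}$, and $\lambda_i\gamma_ix_i^2\le h\lambda_ix_i$. For $N\ge3$ this yields
$$\gamma_i\le\frac h{1-\eta/3}\le h\Big(1+\frac\eta2\Big)\le\frac{3h-h^{-1}}2=\Gamma_4(\rho).\qquad∎$$

**Lemma 5 (A design or a hard instance).** Let $\rho\in(0,1)$. If no $\rho$-design exists, then there are quadratic costs satisfying Assumption 1 and a constant $c>0$ such that every $\infty$-update method has $\|x_i^k-x^*\|\ge c\rho^k$ for all $i$ and $k$.

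*Proof.* Let $\mathcal R$ be the linear space of real $N\times N$ matrix sequences $(R(k))_{k\in\mathbb Z}$ such that $R(-k)=R(k)^T$ and, for some matrix $C$,
$$R_{ij}(k)=\rho^kC_{ij}\qquad\text{for all }k\ge d_{ij}.$$
For $R\in\mathcal R$ define
$$\Phi(\omega)=\sum_kR(k)e^{-\mathrm ik\omega},\qquad T_i=-\sum_jB_{ij}C_{ij}.$$
The function $\Phi$ is continuous and Hermitian.

*Step 1: some $R\in\mathcal R$ has $\Phi\succ0$ everywhere and all $T_i>0$.*

Suppose not. Then the subspace of pairs $(\Phi,T)$ arising from $\mathcal R$ misses the open cone of strictly positive pairs. By the Hahn–Banach and Riesz theorems, there are a positive semidefinite matrix measure $\nu$ on the circle and numbers $\lambda_i\ge0$, with $(\nu,\lambda)\neq0$, such that
$$\frac12\int\operatorname{tr}(\Phi\,d\nu)+\sum_i\lambda_iT_i=0\qquad\text{on }\mathcal R. \tag{12}$$
Since $\Phi(-\omega)=\overline{\Phi(\omega)}$, we may average $\nu$ with its conjugate reflection. Its Fourier coefficients are then real. The function
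$$H(\zeta)=\frac12\int\frac{1+\zeta e^{\mathrm i\omega}}{1-\zeta e^{\mathrm i\omega}}\,d\nu(\omega)$$
has real coefficients, has $H_0$ symmetric, and satisfies (D2). Equation (12) becomes
$$\sum_{k\ge0}\sum_{i,j}R_{ij}(k)(H_k)_{ij}=\sum_{i,j}\lambda_iB_{ij}C_{ij}.$$
Varying the free entries $R_{ij}(k)$ with $0\le k<d_{ij}$ gives (D1). Varying $C$ gives $H(\rho)=\Lambda B$.

Suppose that some $\lambda_i=0$. Then $\Lambda B+B\Lambda\succeq0$ has a zero diagonal entry, so its $i$th row vanishes. All entries of $B$ are positive, so $\Lambda=0$. Then (10) forces $H_0=0$ and hence $\nu=0$, which is excluded. Thus $H$ is a $\rho$-design, a contradiction.

*Step 2: nested subspaces.*

Take $R$ from Step 1, with $\Phi\succeq\delta I$ and $\delta>0$. Positive definiteness gives vectors $\xi_{i,k}\in\ell^2$, for $k\ge0$, such that
$$\langle\xi_{i,k},\xi_{j,l}\rangle=\rho^{k+l}R_{ij}(k-l),\qquad\Big\|\sum c_{jl}\xi_{j,l}\Big\|^2\ge\delta\sum\rho^{2l}c_{jl}^2 \tag{13}$$
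for all finite sums. Define
$$p_i^*=\xi_{i,0},\qquad q^*=-Bp^*,\qquad x^*=-\frac1{\mu N}\sum_jp_j^*,$$
so that $p_i^*+q_i^*=(L-\mu)x^*$. For $k\ge D$ let
$$\mathcal K_{i,k}=\operatorname{span}\{\xi_{j,l}-\xi_{j,0}:\ 1\le j\le N,\ 0\le l\le k-d_{ij}\}.$$

For $l\le k-d_{ij}$, the inner product $\langle\xi_{i,k},\xi_{j,l}\rangle=\rho^{2k}C_{ij}$ does not depend on $l$. Hence
$$\xi_{i,k}\perp\mathcal K_{i,k},\qquad\langle\xi_{i,k},q_i^*\rangle=\rho^{2k}T_i .$$
Also $p_i^*-\xi_{i,k}\in\mathcal K_{i,k}$. So $u_{i,k}=\xi_{i,k}-\xi_{i,k+1}$ is the orthogonal projection of $p_i^*$ onto $\mathcal K_{i,k+1}\ominus\mathcal K_{i,k}$. Consequently
$$n_{i,k}:=\langle u_{i,k},p_i^*+q_i^*\rangle=\|u_{i,k}\|^2+(1-\rho^2)\rho^{2k}T_i>\|u_{i,k}\|^2 .$$

*Step 3: the costs.*

For fixed $i$, the vectors $u_{i,k}$ are mutually orthogonal. So the operator $G_i=\sum_{k\ge D}u_{i,k}u_{i,k}^T/n_{i,k}$ satisfies $0\preceq G_i\preceq I$. Define a quadratic cost by
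$$\nabla f_i(x)=\mu x+(L-\mu)G_ix+\xi_{i,0}-\xi_{i,D}.$$
It satisfies Assumption 1. Since $(L-\mu)G_ix^*=\sum_{k\ge D}u_{i,k}=\xi_{i,D}$, we have $\nabla f_i(x^*)=\mu x^*+p_i^*$. These vectors sum to zero, so $x^*$ is indeed the minimizer.

The map $\nabla f_i$ sends each $\mathcal K_{i,k}$ into itself. For an edge from $j$ to $i$, the triangle inequality gives $\mathcal K_{j,k}\subseteq\mathcal K_{i,k+1}$. By induction, the memory of agent $i$ after $k$ rounds lies in $\mathcal K_{i,k+D}$.

Therefore $x_i^k-x^*=\sum c_{jl}\xi_{j,l}$, where $l\le k+D$ and $\sum c_{jl}=1/\mu$. By (13) and the Cauchy–Schwarz inequality,
$$\|x_i^k-x^*\|^2\ge\frac{\delta(1-\rho^2)}{\mu^2N}\,\rho^{2(k+D)}.\qquad∎$$

**Theorem 2.** On every strongly connected network and for every $\kappa>1$,
$$\rho_4=\rho_\infty=\inf\{\rho:\text{a $\rho$-design exists}\}\ \ge\ \rho_c .$$
Every rate above $\rho_\infty$ is achieved by a method in which all agents but at most one use three updates per round. On a vertex-transitive network, $\rho_3=\rho_\infty$.

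*Proof.* Consider any $\rho$-design. If $N\ge3$, Lemmas 3 and 4 give every rate above $\rho$ with the stated numbers of updates.

If the network is vertex-transitive, which includes the case $N=2$, average the design over all automorphisms. This preserves (D1)–(D3) and makes $\Lambda$ and $H_0$ multiples of $I$. All gains are then equal, so by Lemma 4 none exceeds $\Gamma_3(\rho)$. Three updates suffice.

Thus $\rho_4$, or $\rho_3$ in the transitive case, is at most the infimum. By Lemma 5, a design exists for every $\rho\in(\rho_\infty,1)$. So the infimum is at most $\rho_\infty$, and $\rho_\infty\le\rho_4\le\rho_3$. The bound by $\rho_c$ is part of Lemma 4. ∎

**Remark 2.** The finite-dimensional spaces $\mathcal K_{i,k}$ are also invariant under the proximal maps of $f_i$ and under $(\nabla f_i)^{-1}$. So even exact local solvers cannot beat four gradient updates, and this remains true if the costs are known to be quadratic.

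### B. Discussion

#### 1) Necessity of the third update

For fewer than three updates we use nonquadratic hard instances.

**Lemma 6 (One direction per gradient).** Let $(e_k)_{k\ge1}$ be orthonormal. Let $(u_k)$, $(v_k)$ and $(\pi_k)$ be square summable real sequences with
$$\pi_k\ge\max\{0,u_k\},\qquad(\pi_k-u_k)(v_k-\pi_k)\ge\pi_{k+1}v_{k+1}. \tag{14}$$
Put $u=\sum u_ke_k$ and $v=\sum v_ke_k$. There is a cost $f$ satisfying Assumption 1 with two properties:

- $\nabla f\big(\frac{u-v}{L-\mu}\big)=\frac{Lu-\mu v}{L-\mu}$.
- If $x\perp e_l$ for all $l\ge k$, then $\nabla f(x)-\mu x\in\operatorname{span}\{e_1,\dots,e_k\}$.

*Proof.* Let $\mathcal C$ be the closed convex hull of the points $g_k=\sum_{l<k}u_le_l+\pi_ke_k$. Set
$$\nabla f(x)=\mu x+\operatorname{Proj}_{\mathcal C}\big((L-\mu)x+v\big).$$
A projection is the gradient of a convex $1$-smooth function, so Assumption 1 holds. Since $u=\lim g_k\in\mathcal C$, the first property follows.

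For the second, let $g$ be the projection of $(L-\mu)x+v$ onto the convex hull of $g_1,\dots,g_k$. Let $r=(L-\mu)x+v-g$. For $j\ge k$ we have $v_j-\pi_j\le\langle r,e_j\rangle\le v_j$. Hence
$$\langle r,g_{j+1}-g_j\rangle\le-(\pi_j-u_j)(v_j-\pi_j)+\pi_{j+1}v_{j+1}\le0 .$$
The inequality $\langle r,g_j-g\rangle\le0$ holds for $j\le k$, and therefore for all $j$. So $g$ is also the projection onto $\mathcal C$. ∎

**Theorem 3.** On the complete network, for all $N\ge2$ and $\kappa>1$,
$$\rho_1=1-1/\sqrt\kappa,\qquad\rho_2>\rho_3=\rho_\infty=\rho_c .$$
Moreover, $\rho_2=1-\sqrt{3/\kappa}+O(1/\kappa)$ as $\kappa\to\infty$.

*Proof.* Theorems 1 and 2 give $\rho_3=\rho_\infty=\rho_c$. Put $t=\kappa^{-1/2}$.

*Lower bound for $E=1$.* Give every agent the cost of Lemma 6 with $(u_k,v_k,\pi_k)=(1-t)^k(t^2,1,t)$. Its minimizer is $(u-v)/(L-\mu)$, and each round reveals at most one direction. Thus $\rho_1\ge1-t$, as in [11].

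*Lower bound for $E=2$.* Choose $(u_s,v_s,\pi_s)$ for $s=1,2$, with $\pi_s\ge\max\{0,u_s\}$ and $v_s>u_s$, and choose $\rho\in(0,1)$, such that
$$
\begin{gathered}
(\pi_1-u_1)(v_1-\pi_1)=\pi_2v_2,\qquad(\pi_2-u_2)(v_2-\pi_2)=\rho^2\pi_1v_1,\\
\sum_{s=1}^2(v_s-u_s)(u_s-t^2v_s)=0.
\end{gathered}\tag{15}
$$
Extend each sequence by multiplying by $\rho$ after every two indices. Then (14) holds.

Write $\ell^2$ as an orthogonal sum of copies of $\mathbb R^3$. Agent $i$ places its directions $e_{2k-1},e_{2k}$ in the $k$th copy. By the last equation in (15), the components of $v-u$ and $u-t^2v$ in that copy are orthogonal. So we can orient the two directions to make the first component lie along a fixed axis, and the second point at angle $2\pi i/N$ in the perpendicular plane.

Now $(u-v)/(L-\mu)$ is the same vector for all agents, and their gradients there sum to zero. It is therefore $x^*$. By Lemma 6, after $k$ rounds with two updates every memory lies in the first $k$ copies. The error is then at least $\rho^k\|x^*\|$, so $\rho_2\ge\rho$.

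We use two solutions of (15).

- Take $v_1=1$, $u_1=t$, $v_2=\rho_c$, $u_2=-t\rho_c$ and $\pi_1=t+\eta$. Then
$$\rho^2=\frac{t\rho_c^2+\eta(1-t)^2+O(\eta^2)}{t+\eta}.$$
Since $1-t>\rho_c$, a small $\eta>0$ gives $\rho_2>\rho_c$.
- For small $t$, put $\eta=t/\sqrt3$. Take $v_1=v_2=1$, $u_1=\eta$, $\pi_1=2\eta$ and $\pi_2=\eta(1-2\eta)$. The last equation in (15) has a root $u_2=-\eta+2t^2+2\eta^2+O(t^3)$. Hence
$$\rho^2=1-3\eta-t^2/\eta+O(t^2)=1-2\sqrt3\,t+O(t^2).$$

*Upper bounds.* The agents keep a stacked estimate $c$ of $p^*$, initially zero, and output $-\sum_ic_i/(\mu N)$. In each round they run (5) with the stacked inputs
$$b_s=-a_sBc+\sum_{j\le s}M_{sj}c .$$
Let $m_j$ be the $j$th column sum of $M$, and let $\delta_j=p_j-c$. After communicating, they replace $c$ by $c+w$, where
$$w=\frac12\sum_j(a_jI+m_jB^{-1})\delta_j .$$
Put $e=p^*-c$. Summed over the agents, the right side of (6) equals
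$$\sum_s\Big\langle\delta_s-e,\ a_sBe-\sum_{j\le s}M_{sj}\delta_j\Big\rangle=\rho^2\|e\|_B^2-\|e-w\|_B^2+\Big(\|w\|_B^2-\sum_{j\le s}M_{sj}\langle\delta_s,\delta_j\rangle\Big).$$
Write $\mathbf a=(a_j)$ and $\mathbf m=(m_j)$. Decomposing along the eigenspaces of $B$ shows that the last parenthesis is nonpositive if
$$2(M+M^T)\succeq\beta^{-1}(\beta\mathbf a+\mathbf m)(\beta\mathbf a+\mathbf m)^T\qquad\text{for }\beta\in\{1,\kappa\}. \tag{16}$$
In that case $\sum_iV_i+\|p^*-c\|_B^2$ contracts by $\rho^2$ in each round.

For $E=1$, condition (16) holds with $M=1$ and $\rho=1-t$. For $E=2$, take
$$a_1=a_2=\sigma t,\qquad\rho^2=1-2\sigma t,\qquad M=\begin{pmatrix}1-\sigma t&0\\ \tau&1\end{pmatrix}.$$
For small $t$, condition (4) holds. Uniformly for $(\sigma,\tau)$ near $(\sqrt3,1)$, Schur complements turn (16) into
$$\frac1{2-\tau}+O(t)\le1,\qquad\frac{\sigma^2}{2+\tau}+O(t)\le1 .$$
Both hold with $\tau=1-C_1t$ and $\sigma=\sqrt3-C_2t$, if first $C_1$ and then $C_2$ is chosen large enough. This gives $\rho=1-\sqrt3\,t+O(t^2)$. ∎

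#### 2) Communication complexity

A rate $\rho$ corresponds to about $\log(1/\epsilon)/\log(1/\rho)$ rounds. So the largest possible saving from local updates is the factor $\log\rho_\infty/\log\rho_1$.

**Theorem 4.** This factor is at most four on every network. On vertex-transitive networks it is at most two, and two cannot be lowered.

*Proof.* Spreading each round over four rounds gives $\rho_1^4\le\rho_4=\rho_\infty$. Sharpness of two follows from Theorem 3.

Now let the network be vertex-transitive, let $\rho\in(\rho_\infty,1)$, and put $\sigma=\sqrt\rho$. Start from a design at a slightly smaller rate. Average it, dilate it as in Lemma 3, and normalize it. This gives a $\rho$-design with $\Lambda=I$ and $H_0=\gamma I$ that is analytic and invertible on the closed disc.

Suppose that $\gamma\ge1$, and define
$$\widetilde H(\zeta)=\frac{\sigma}{(1+\sigma)^2}\Big[\frac{(1+\zeta)^2}{\zeta}H(\zeta^2)+\gamma\Big(\zeta-\frac1\zeta\Big)I+\gamma\frac{(1-\sigma)^2}{\sigma}\,\frac{1+\zeta}{1-\zeta}I\Big].$$
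The poles at zero cancel. On the unit circle, $(1+\zeta)^2/\zeta\ge0$ and $\zeta-1/\zeta$ is imaginary. Hence the sum of the first two terms satisfies (D2), and so does the third term. Condition (D1) holds because $2d_{ij}-1\ge d_{ij}$ for $i\ne j$. Also $\widetilde H(\sigma)=H(\rho)$.

So $\widetilde H$ is a $\sigma$-design. Since $\gamma\le\Gamma_3(\rho)$, its gain is
$$\gamma\,\frac{1+\rho}{(1+\sigma)^2}\le\frac1{1-\rho}=\Gamma_1(\sigma).$$
The function $H(\zeta^2)$ is also a $\sigma$-design, with gain $\gamma\ge1$. Some convex combination of the two therefore has its gain in $[1,\Gamma_1(\sigma)]$.

If $\gamma<1$, apply this construction to $H^{-1}$, using $1/\gamma\le\Gamma_3(\rho)$, and invert the result. Inversion is legitimate by (10) and preserves (D2). It preserves (D1) by the Neumann series and the triangle inequality.

In both cases Lemma 3 gives $\rho_1\le\sigma$. Hence $\rho_1^2\le\rho_\infty$. ∎

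#### 3) Choice of $E$ and scope

For the worst-case rate there is never a reason to take $E>4$. This agrees with the range recommended in [1], although the reason given there is the instability of one algorithm.

Our statements concern asymptotic rates in the span model. Additional structure, such as similar local Hessians, can make more local work useful [5]. On a general network, the design is obtained from an existence argument, and (9) relays up to $N$ vectors per link in each round. The method of Theorem 1 is explicit and averages one vector.

## V. Conclusion and Future Work

Multiple local updates can strictly improve on the best single-update method, even with exact gradients and arbitrarily different costs. The improvement ends at four updates on every network. On the complete network it ends at exactly three, where it approaches a factor of two for large $\kappa$.

Two questions remain open. We do not know whether the single exceptional agent in Theorem 2 ever needs its fourth update. We also do not know whether the same saturation holds on general networks when each link carries only one vector per round.
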